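# How Many Explanations Does a Bayesian Network of Bounded Treewidth Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic Horn abduction approximates a probability by adding up disjoint explanations. We ask how few explanations suffice if a Bayesian network may be translated into any theory with independent alternatives that has exactly the network's distribution. For n variables with bounded domains and bounded treewidth, and any fixed error of at most $10^{-4}$, the worst-case number per variable is $n^{1/(\log\log n)^{1+o(1)}}$. The upper bound comes from a new translation of polynomial size, and assumes nothing about the conditional probabilities. The lower bound holds for theories of any size, already on a tree of three-valued variables. Forests of binary variables are the exception: polylogarithmically many explanations suffice for them.

## 1 Introduction

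Poole [1991] translates a Bayesian network into Horn clauses with probabilistic hypotheses, and obtains an anytime algorithm by generating explanations in order of probability. In that translation an explanation fixes every ancestor of the queried variable. Even on a chain, exponentially many may be needed before the bounds say anything.

This could be a defect of the translation or a limit of the formalism. Hypotheses may be invented freely, and need have nothing to do with the arcs of the network. We therefore optimise over all theories built from independent alternatives, asking only that one theory represent the whole network exactly. The contributions, for a fixed error, are:

- For bounded domains and treewidth, there is a theory of polynomial size in which each variable needs at most
$$\exp O\!\left(\frac{\log n\,\log\log\log n}{\log\log n}\right)$$
disjoint explanations. The standard device of balancing a tree decomposition gives only $n^{O(1)}$.

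- For error at most $10^{-4}$, there is a three-valued tree network such that, in every theory representing it, some variable needs
$$\exp \Omega\!\left(\frac{\log n}{\log\log n\,\log\log\log n}\right)$$
disjoint explanations. The same holds for a binary network of treewidth two.

- For binary forests, $(\log n)^{O(1)}$ explanations suffice. So the two hard examples have the smallest possible domains and treewidth.

Exact inference is easy on all these networks. The results concern what explanations can express, and the lower bound uses no complexity assumption.

## 2 Probabilistic Horn Abduction

### 2.1 Theories

We use the formulation of Poole [1993a], in which disjoint declarations replace general integrity constraints.

A **theory** is a finite set of ground definite clauses together with a finite set of hypotheses, none of which heads a clause. The hypotheses are partitioned into **alternatives**. Within an alternative they are mutually inconsistent, and have positive probabilities summing to one. A world selects one hypothesis from each alternative, independently.

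An **explanation** of a goal is a consistent set $D$ of hypotheses that, with the clauses, entails the goal. Its probability $P(D)$ is the product of those of its members. Two explanations are **disjoint** if no world contains both.

A theory **represents** a network if every world entails exactly one atom $a(v)$ for each variable $a$, and the resulting values have the network's joint distribution. The treewidth of a network is that of its moral graph. Logarithms are natural unless marked otherwise.

### 2.2 Counting explanations

**Definition 2.1** In a theory representing a network, $N_\varepsilon(a)$ is the least number of pairwise disjoint explanations, each of some value of $a$, whose probabilities sum to at least $1-\varepsilon$.

Our translations are given by decision trees that read alternatives, each at most once along a branch, and output the value of $a$. Such a tree becomes a set of clauses as follows. If hypothesis $h$ leads from node $s$ to node $s'$, write
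$$at_s(v)\leftarrow h\wedge at_{s'}(v)$$
for each value $v$. Add the fact $at_s(v)$ if $s$ is a leaf with output $v$, and identify $a(v)$ with $at_{\rm root}(v)$. The minimal explanations are then the branches. They are disjoint and covering, as Poole requires.

Let $\mathcal H(a)$ be the entropy of the leaf reached. By the chain rule, it is the expected sum of the entropies of the alternatives read. By Markov's inequality, leaves of probability below $e^{-\mathcal H(a)/\varepsilon}$ have total probability at most $\varepsilon$. Hence
$$N_\varepsilon(a)\le e^{\mathcal H(a)/\varepsilon}.\tag{1}$$

## 3 Representing networks with few explanations

### 3.1 Bounded treewidth

Write a Markov chain with fixed initial state as $X_i=\phi_i(X_{i-1})$, where the **rows** $\phi_i(x)$ are independent random states. The transition probabilities may depend on $i$ arbitrarily.

**Lemma 3.1** *Fix $Q$ and let $L$ be large. There is an encoding of each row by at most three alternatives, depending only on $Q$, $L$ and the law of that row, with the following property. For every chain with at most $L$ steps and at most $Q$ states at each time, the last state is computed by a decision tree of entropy $O_Q(L\log\log L/\log L)$.*

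All lemmata are proved in Appendix A.

**Theorem 3.2** *Fix $q$ and $w$. Every network with $n$ variables, at most $q$ values per variable and treewidth at most $w$ is represented by a theory of size $n^{O(1)}$ in which every variable satisfies*
$$\mathcal H(a)=O\!\left(\frac{\log n\,\log\log\log n}{\log\log n}\right).$$

**Proof:** A graph with $n$ vertices and treewidth $w$ has a rooted binary tree decomposition of width at most $3w+2$ and depth $O(\log n)$ [Bodlaender and Hagerup, 1998]. Take one for the moral graph, put an empty bag above the root, and let $L=\Theta(\log n)$ bound the depth.

The distribution factorises over cliques of the moral graph. So the values of the bags can be generated from the root downwards, each from its conditional law given its parent. A bag has at most $Q=q^{3w+3}$ states.

Introduce an independent row for each bag and each state of its parent that has positive probability, encoded as in Lemma 3.1. For each variable, apply the lemma to the path from the root to a bag containing it. Each of the $n$ decision trees has bounded branching and depth at most $3QL$, and hence polynomial size. □

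### 3.2 Binary forests

**Lemma 3.3** *Every network of $n$ binary variables, each with at most one parent, is represented by a theory in which $\mathcal H(a)=O(\log\log n)$ for every variable.*

## 4 A network that needs many explanations

**Example 4.1** For a large integer $k$, put
$$m=2^k,\qquad b=k^3,\qquad \beta=m^{15}.$$
A *block* is a complete $b$-ary tree of depth $k$. Its leaves are its *exits*.

The network has $m$ stages. Its root counts as the exit of stage 0. For $1\le i\le m$, each exit of stage $i-1$ has $\beta$ children, each the root of a block of stage $i$. The exits of stage $m$ are the *terminals*.

The values are *ok*, *armed* and *failed*.

- The root of the network is *ok*.
- The root of a block is *armed* if its parent is *ok*, and is *failed* otherwise.
- Every other node $v$ has an independent fair coin $Y_v$. It copies its parent, except that *armed* becomes *ok* if $Y_v=0$.

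For an exit $x$ of a block, let $K_x$ be the event that all $k$ coins from the root of that block down to $x$ are 1. A terminal is *ok* exactly when $K_x$ fails for all $m$ such exits on its path. This has probability $(1-1/m)^m>0.36$.

For one path alone, we could replace each event $K_x$ by a hypothesis of probability $1/m$, and *ok* would have a single explanation. No such economy is available for all paths together.

**Theorem 4.2** *Let $\varepsilon=10^{-4}$ and let $k$ be sufficiently large. In every theory representing Example 4.1, some terminal $\ell$ has $N_\varepsilon(\ell)>\varepsilon e^{\varepsilon m}$.*

### 4.1 Bits, cubes and costs

Fix a theory representing the example. Replace each alternative by a sequence of independent biased bits: the first success selects the corresponding hypothesis, and no success selects the last. Name the bits $\omega_\alpha$ so that $p_\alpha=P(\omega_\alpha=1)\in(0,1/2]$.

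Each explanation becomes a **cube**, that is, a partial assignment to the bits. Probabilities and disjointness are preserved. We write $T^0$ and $T^1$ for the bits that a cube $T$ sets to 0 and to 1, and $T_B$ for its restriction to a set $B$ of bits.

Enlarge the probability space by drawing the coins $Y$ from their conditional law given the network variables. The coins are independent of one another, and so are the bits. We assume nothing about the dependence between coins and bits.

Call $\alpha$ **negligible** if $p_\alpha<e^{-m}$. Let $d_\alpha$ be the least power of two that is at least $\max\{2,\min(m,\log(1/p_\alpha))\}$. Then
$$2\le d_\alpha\le m,\qquad d_\alpha\le3\log(1/p_\alpha).$$
Negligible bits have $d_\alpha=m$, and all others have $d_\alpha\ge\log(1/p_\alpha)$. The **cost** of a cube is
$$c(T)=\sum_{\alpha\in T^1}d_\alpha+\sum_{\alpha\in T^0}p_\alpha d_\alpha .$$
Put $t=m/100$ and $\theta=m^{-9}$.

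The first lemma turns few explanations into cheap ones.

**Lemma 4.3** *If a terminal $\ell$ has $N_\varepsilon(\ell)\le\varepsilon e^{\varepsilon m}$, then there is a family $\mathcal T_\ell$ of disjoint cubes of total probability at least $1/5$. Each implies that $\ell$ is ok, has cost at most $t$, and sets no negligible bit to 1.*

The second says that if cheap cubes exclude an event, their frequently used bits nearly exclude it too.

**Lemma 4.4** *Take a finite family of cubes of cost at most $t$, with repetitions allowed, and weights $\lambda_T>0$ such that $f=\sum_T\lambda_T1_T\le1$ everywhere. Put $\nu(T)=\lambda_TP(T)$. Let $B$ be the set of bits $\alpha$ with*
$$\nu(\alpha\in T^0)>\theta\quad\text{or}\quad\nu(\alpha\in T^1)>\theta p_\alpha .$$
*Then:*

*(a) $\sum_{\alpha\in B}p_\alpha d_\alpha\le m^{10}$.*

*(b) If $K$ is any event with $P(K\wedge T)=0$ for all $T$, then $\sum_T\nu(T)P(K\wedge T_B)\le4/m^2$.*

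The third limits how well independent bits can detect the events $K_x$.

**Lemma 4.5** *Let the coins of a block be independent and fair, and let the bits be independent, with any joint law of the two. For any numbers $g_{x,\alpha}\in[0,1]$,*
$$\operatorname*{avg}_x\sum_\alpha g_{x,\alpha}P(\omega_\alpha=1\mid K_x)\le13\operatorname*{avg}_x\sum_\alpha g_{x,\alpha}p_\alpha d_\alpha+\frac{24}k,$$
*where $x$ ranges over the exits of the block.*

### 4.2 Charging each stage

**Proof of Theorem 4.2:** Suppose every terminal has a family $\mathcal T_\ell$ as in Lemma 4.3. We show that each stage contributes a constant to the expected cost, on bits charged to no other stage.

*The bits charged to a stage.* Let $x$ be an exit and $\rho$ a cube, and write $P_\rho=P(\cdot\mid\rho)$. For every terminal $\ell$ at or below $x$, and every $T\in\mathcal T_\ell$ consistent with $\rho$, take the cube $T\setminus\rho$. Give it weight one over the number of those terminals.

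Under $P_\rho$, this family satisfies the hypotheses of Lemma 4.4 on the bits outside $\rho$, with $K=K_x$. Let $\nu_{x,\rho}$ and $B(x,\rho)$ be the resulting measure and set.

Draw a uniform terminal $\ell$ and, independently, a sample $\tilde\omega$ of the bits. Let $u_i$ and $x_i$ be the root and exit of the $i$th block on the path to $\ell$. Start with the empty cube $\rho_0$ and put $B_i=B(x_i,\rho_{i-1})$. Extend $\rho_{i-1}$ to $\rho_i$ by setting the negligible bits of $B_i$ to 0, and the other bits of $B_i$ to their values in $\tilde\omega$.

The sets $B_i$ are disjoint. The cube $\rho_i$ depends only on $x_i$ and $\tilde\omega$. Given $x_i$ and $\rho_i$, the rest of the path is uniform, and the bits of $\tilde\omega$ outside $\rho_i$ are independent of it and have their original law.

Let $T_i$ be the member of $\mathcal T_\ell$, if any, satisfied by $\tilde\omega$ after it is overwritten with $\rho_{i-1}$. Given $x_i$ and $\rho_{i-1}$, the cube $T_i\setminus\rho_{i-1}$ has the subprobability law $\nu_{x_i,\rho_{i-1}}$.

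Overwriting only turns negligible bits to 0, which falsifies no member of $\mathcal T_\ell$. So once $T_i$ exists, all later $T_j$ equal it. Let $C_i=c((T_i)_{B_i})$, or 0 if $T_i$ does not exist. Then
$$\Pr(T_i\text{ exists})\ge\tfrac15,\qquad\sum_{i=1}^mC_i\le t.\tag{2}$$

*The next block is nearly fair.* A non-negligible bit of $B_i$ adds its entropy, at most $p_\alpha d_\alpha+p_\alpha$, to the expectation of $\log(1/P(\rho_i))$. A negligible bit adds $-\log(1-p_\alpha)\le2p_\alpha$. By Lemma 4.4(a),
$$\mathbb E\log(1/P(\rho_{i-1}))\le2m^{11}.$$

The law of the coins under $P_\rho$ has relative entropy at most $\log(1/P(\rho))$ from the uniform law. Relative entropy from a product law is superadditive, and $u_i$ is uniform among $\beta$ children given $x_{i-1}$ and $\rho_{i-1}$. So the coins of the block at $u_i$ have, under $P_{\rho_{i-1}}$, expected relative entropy at most $2m^{11}/\beta=2m^{-4}$.

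Let $\Delta_i$ be their total variation distance from uniform. The inequalities of Pinsker and Jensen give $\mathbb E\Delta_i\le m^{-2}$.

*The cost of a stage.* Fix $u_i$ and $\rho=\rho_{i-1}$. Under $P_\rho$, couple the coins of this block with independent fair coins that equal them except with probability $\Delta_i$. Define $K'_x$ from the new coins, so that $P_\rho(K'_x)=1/m$.

For each exit $x$ of the block, writing $B=B(x,\rho)$, Lemma 4.4(b) gives
$$\sum_T\nu_{x,\rho}(T)\,P_\rho(T_B\mid K'_x)\le 4/m+m\Delta_i .$$
For each $T$, the union bound gives
$$1\le P_\rho(T_B\mid K'_x)+|T^1\cap B|+\sum_{\alpha\in T^0\cap B}P_\rho(\omega_\alpha=1\mid K'_x).$$
Sum this against $\nu_{x,\rho}$ and average over $x$. Bound the last term by Lemma 4.5, with $g_{x,\alpha}=\nu_{x,\rho}(\alpha\in T^0)$ for $\alpha\in B(x,\rho)$ and $g_{x,\alpha}=0$ otherwise. Taking expectations over $u_i$ and $\rho_{i-1}$ yields
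$$\Pr(T_i\text{ exists})\le\frac5m+\frac{24}k+13\,\mathbb EC_i .$$
Averaging over $i$ and using (2) gives $0.2\le5/m+24/k+0.13$, which is false for large $k$. □

### 4.3 The worst case

**Theorem 4.6** *Fix $q\ge2$, $w\ge1$ and $0<\varepsilon\le10^{-4}$. Let $N(n)$ be the least number such that every network with $n$ variables, at most $q$ values per variable and treewidth at most $w$ has a theory with $N_\varepsilon(a)\le N(n)$ for all $a$. If $(q,w)=(2,1)$, then $N(n)\le(\log n)^{O(1)}$. Otherwise*
$$\Omega\!\left(\frac{\log n}{\log\log n\,\log\log\log n}\right)\le\log N(n)\le O\!\left(\frac{\log n\,\log\log\log n}{\log\log n}\right).$$

**Proof:** The upper bounds follow from (1), Theorem 3.2 and Lemma 3.3.

Example 4.1 has $\log n=\Theta(2^kk\log k)$, so $m$ has the order of the stated lower bound. Consecutive values of $k$ change $\log n$ by a bounded factor, so padding with constant variables covers all large $n$. This settles $q\ge3$.

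For $q=2$ and $w\ge2$, recode the example with three kinds of binary variable:

- Each node $v$ of a block has a variable $I_v$, true if all coins from the root of the block down to $v$ are 1.
- Each block $U$ has a variable $F_U$. It is false in stage 1, and $F_{U'}=F_U\vee I_x$ if $U'$ hangs from exit $x$ of $U$.
- Each terminal $\ell$, in block $U$, has a variable $O_\ell=\neg(F_U\vee I_\ell)$.

The bags $\{F_U,I_v,I_{{\rm parent}(v)}\}$, $\{F_U,I_x,F_{U'}\}$ and $\{F_U,I_\ell,O_\ell\}$ form a tree decomposition of width two. The proof of Theorem 4.2 applies with "$O_\ell$ is true" in place of "$\ell$ is *ok*". □

## 5 Best-first abduction

Poole's search bounds the probability of a goal between $P_{\mathcal D}$ and $P_{\mathcal D}+P_Q$. Here $P_{\mathcal D}$ is the mass of the disjoint explanations found, and $P_Q$ is the mass in the queue. If it reaches $P_Q\le\varepsilon/q$ for every value of $a$, it has generated at least $N_\varepsilon(a)$ explanations. Theorem 4.2 therefore limits the search whatever its expansion order or pruning.

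On the theory of Theorem 3.2, the search for $a(v)$ reaches $P_Q\le\varepsilon$ in $O(e^{\mathcal H(a)/\varepsilon}\log n)$ steps. No search for nogoods is needed, since a branch mentions each alternative at most once. There are at most $e^{\mathcal H(a)/\varepsilon}$ nodes of probability at least $e^{-\mathcal H(a)/\varepsilon}$ at each of the $O(\log n)$ depths. Once these have been expanded, the queue holds incomparable nodes of smaller probability, whose total mass is at most $\varepsilon$.

The same theory serves for conjunctions, as needed for posteriors. Entropy is subadditive, so $\exp(\sum_j\mathcal H(a_j)/\varepsilon)$ disjoint explanations of joint values of $a_1,\dots,a_r$ cover mass $1-\varepsilon$.

## 6 Comparison with Other Work

Poole [1993b] and Druzdzel [1994] study when a few instantiations of a network carry most of its mass. Their conditions concern the skewness of the probabilities, whereas we change the hypotheses and allow any probabilities. Balanced decompositions, as used in recursive conditioning [Darwiche, 2001], give the polynomial bound that Theorem 3.2 improves.

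The forward pass in Lemma 3.1 resembles threshold resampling in discrete particle filters [Fearnhead and Clifford, 2003]. The backward pass composes random maps as in coupling from the past [Propp and Wilson, 1996].

The closest lower bounds come from the complexity of sampling [Viola, 2012]. Filmus *et al.* [2023] show that sampling a uniform string of weight one requires decision depth $\Omega(\log n/\log\log n)$ over fair bits. Alekseev *et al.* [2025] prove a polylogarithmic cell-probe bound for permutations.

Depth bounds of this kind do not bound $N_\varepsilon$. An explanation may contain any number of nearly certain hypotheses, and mass $\varepsilon$ may be ignored. For example, if the position of the 1 is written in fair bits, then $O(\log(1/\varepsilon))$ explanations suffice for each coordinate of a weight-one string. We know of no earlier lower bound on explanations that covers all theories for a tree network.

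Fixing frequently read inputs is a standard step in that literature. Lemma 4.4 is in the spirit of the concentration bounds for decision forests of Beck *et al.* [2012], and of the work of Kahn *et al.* [2011] on disjoint subcubes. Along one path, Example 4.1 computes the tribes function of Ben-Or and Linial [1985].

## 7 Conclusion

For bounded domains and treewidth, a better choice of independent hypotheses reduces the number of explanations from exponential to subpolynomial. At small fixed error it cannot always be reduced to polylogarithmic, except on binary forests.

Our bounds on $\log N(n)$ differ by a factor of order $(\log\log\log n)^2$. The lower bound uses disjointness and exact representation. We have not determined what happens if explanations may overlap, or if the theory may approximate the network.

## A Proofs of Lemmata

### Proof of Lemma 3.1

Pad the chain to $L$ steps and put $\tau=1/(Q\log^2L)$. Call a value of a row *rare* if its probability is below $\tau$. Encode the row by a flag saying whether its value is rare, a value to use if so, and a value to use if not. Omit anything of probability zero.

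First read all flags, and the values of all flagged rows. A flag is raised with probability at most $1/\log^2L$, so this contributes entropy $O_Q(L\log\log L/\log^2L)$.

Condition on the outcome. The rows remain independent, and every possible value of a row now has probability at least $\tau$. Reading a row contributes at most $\log Q$, so it suffices to count the rows read.

**Forward pass.** Take $\delta\in(0,1)$ and let $\pi_0$ be the point mass at $X_0$. At step $i$, read the rows $\phi_i(x)$ with $0<\pi_{i-1}(x)\le\delta$. Form $\pi_i$ by moving the mass $\pi_{i-1}(x)$ to $\phi_i(x)$ if that row was read, and spreading it according to the row's law otherwise. By induction, every nonzero $\pi_i(x)$ is at least $\delta\tau$, and $\mathbb E\pi_i(x)=P(X_i=x)$.

Fix a time $j$ and a state $z$ with $\mu=P(X_j=z)>0$. Let $\eta_i(x)$ be the probability of reaching $z$ at time $j$ from $x$ at time $i$. Then $\sum_x\pi_i(x)\eta_i(x)$ is a martingale running from $\mu$ to $\pi_j(z)$. Only states of mass at most $\delta$ contribute to its increments, so
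$$\operatorname{Var}\pi_j(z)\le\delta\sum_{i\le j}\sum_xP(X_{i-1}=x)\operatorname{Var}\eta_i(\phi_i(x))=\delta\mu(1-\mu).$$
The equality sums the variances of the increments of the martingale $\eta_i(X_i)$. The inequalities of Markov and Chebyshev now give
$$P(0<\pi_j(z)\le\delta)\le\min\{1,\ \mu/(\delta\tau),\ 4\delta/\mu\}.$$

Summed over $\delta=2^{-r}$, the right side is $O(\log(1/\tau))$. Sum also over $j$ and $z$, and average over $1\le r\le\frac13\log_2L$. For some $\delta\ge L^{-1/3}$, the pass reads $O_Q(L\log\log L/\log L)$ rows in expectation. Use this $\delta$.

**Backward pass.** Condition on the forward pass too. Unread rows are still independent, with unchanged laws. Let $S_i$ be the support of $\pi_i$. For $x\in S_{i-1}$, every possible value of $\phi_i(x)$ lies in $S_i$.

Let $\sigma_L$ be the identity on $S_L$. For $i=L,\dots,1$, compute $\sigma_{i-1}(x)=\sigma_i(\phi_i(x))$ on $S_{i-1}$. Read a row only if it is unread and $\sigma_i$ is not constant on its possible values. The output is $\sigma_0(X_0)=X_L$.

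Let $e_z$ be the unit vector of state $z$. The probability vectors $V_i=\sum_x\pi_i(x)e_{\sigma_i(x)}$ form a martingale as $i$ decreases. Their expected squared Euclidean increments therefore sum to at most 1.

A row read in this pass has $\pi_{i-1}(x)>\delta$, and no value of $\sigma_i(\phi_i(x))$ has probability above $1-\tau$. It contributes at least $\delta^2\tau$ to the conditional variance. So the expected number of rows read is at most $1/(\delta^2\tau)\le QL^{2/3}\log^2L$. □

### Proof of Lemma 3.3

Relabel values from the roots downwards so that $P(1\mid1)\ge P(1\mid0)$ on each arc. A node $v$ then copies its parent with some probability $1-r_v$, and otherwise draws a fresh value from a law $\mu_v$. If $r_v=1$, delete the arc. Give each root an alternative for its value.

Give the arc into $v$ length $-\log(1-r_v)$, and place on it a unit-rate Poisson process with marks drawn from $\mu_v$. The value of a node is the mark of the nearest point above it, or the root's value if there is none.

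Use the heavy-path decomposition [Sleator and Tarjan, 1983], attaching each light arc to the path below it. The route from a root to any node then consists of at most $1+\log_2n$ initial segments of distinct paths.

The *summary* of an interval is the mark of its last point, or "empty". Cut each path into cells at $1,2,3,\dots$ and at $\frac12,\frac14,\dots,2^{-J}$, where $2^{-J}$ is below every positive arc length. Give each cell an alternative for its summary.

Subdivide cells recursively. Bisect an interval with several node positions in its interior. Split an interval with exactly one at that position. For each split interval and each nonempty summary, introduce an alternative giving the summaries of its two parts. This finite scheme has the right law, because disjoint intervals are independent and the summaries of the parts determine that of the whole.

To find the summary of $[0,s]$, scan its cells backwards until a mark is found. In the cell containing $s$, descend towards $s$ as long as the current interval is nonempty. If that cell has length $z$, the descent reads at most $\sum_dz2^{-d}=2z$ alternatives in expectation, each of bounded entropy.

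The summary of a cell of length $z$ has entropy $O(z\log(e/z))$. The scan thus contributes $O(s\log(e/s))$ for $s\le1$. It contributes $O(1)$ for $s>1$, since each unit cell ends it with constant probability. Both bounds are $O(y\log(e/y))$, where $y=1-e^{-s}$.

Scan the segments of the route from the bottom up, stopping at the first mark. Let $\pi_j$ be the probability of stopping in segment $j$. It is the probability of reaching that segment times its value of $y$. The entropy is therefore $O(1+\sum_j\pi_j\log(e/\pi_j))$. This is $O(\log\log n)$, as there are $O(\log n)$ terms and $\sum_j\pi_j\le1$. □

### Proof of Lemma 4.3

Take cubes witnessing $N_\varepsilon(\ell)$, and discard those of probability below $e^{-\varepsilon m}$. The rest have mass at least $1-2\varepsilon$ and set no negligible bit to 1. Write $c=c_1+c_0$ for the costs of the ones and the zeros. Each remaining cube has $c_1(T)\le3\log(1/P(T))\le3\varepsilon m$.

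Let $P^*$ be the product law with $p^*_\alpha=p_\alpha e^{-d_\alpha/m}$. Since $d_\alpha\le m$,
$$\log\frac{1-p^*_\alpha}{1-p_\alpha}\ge p_\alpha-p^*_\alpha\ge\frac{p_\alpha d_\alpha}{2m}.$$
Hence $P^*(T)\ge P(T)\,(1+c_0(T)/(2m)-3\varepsilon)$.

Disjointness gives $\sum_TP^*(T)\le1$. It follows that $\sum_TP(T)c_0(T)\le10\varepsilon m$, and so $\sum_TP(T)c(T)\le13\varepsilon m$. Cubes of cost above $t$ therefore have mass at most $0.13$. After discarding them, the cubes explaining *ok* have mass at least $0.36-2\varepsilon-0.13>1/5$. □

### Proof of Lemma 4.4

The total mass of $\nu$ is $\mathbb Ef\le1$. For $\alpha\in B$,
$$\theta p_\alpha d_\alpha\le\nu(\alpha\in T^0)\,p_\alpha d_\alpha+\nu(\alpha\in T^1)\,d_\alpha .$$
The right sides sum to at most $\sum_T\nu(T)c(T)\le t$, which proves (a).

For (b), put $\xi=m^{-4}$, so that $\theta t\le\xi^2$. We first show that
$$B=\emptyset\quad\text{implies}\quad\operatorname{Var}f\le13\xi.\tag{3}$$

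Call two cubes *linked* if they conflict, or if the cube of their shared assignments has probability below $1-\xi$. Fix $T'$ in the family. A cube $T$ linked to it falls under one of three cases:

- It sets a bit of $T'^0$ to 1. This has $\nu$-measure at most $\theta t$.
- It mentions a bit of $T'^1$. This has measure at most $2\theta|T'^1|\le\theta t$.
- It has $\sum_{\alpha\in T^0\cap T'^0}p_\alpha>\xi$. This has measure at most $\theta t/\xi$.

So the cubes linked to $T'$ have measure at most $3\xi$.

Unlinked cubes satisfy $P(T)P(T')\ge(1-\xi)P(T\wedge T')$. As $\mathbb Ef^2\le1$, we get $\operatorname{Var}f\le\xi+J$, where
$$J=\sum_{T,T'\text{ linked}}\lambda_T\lambda_{T'}P(T\wedge T').$$

Let $s=\lceil1/(6\xi)\rceil$. Make $s$ independent draws from $\nu$, each giving nothing with the leftover probability. Overwrite a fresh sample of the bits with the drawn cubes in turn, obtaining $\omega^*$.

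Fix $T'$, a cube $T$ linked to it, and an index $i$. With probability at least $\nu(T)/2$, draw $i$ is $T$ and no other draw is linked to $T'$. These events are disjoint for different pairs $(i,T)$. On such an event no other draw conflicts with $T'$, so $\omega^*$ satisfies $T'$ with probability at least $P(T'\mid T)$. Therefore
$$1\ge\mathbb Ef(\omega^*)\ge sJ/2.$$
Thus $J\le12\xi$, proving (3).

For general $B$ and an assignment $z$ to $B$, define a function of the other bits by
$$f_z=\sum_{T:\ z\text{ satisfies }T_B}\lambda_TP(T_B)\,1_{T\setminus T_B}.$$
Then $f_z\le f(z,\cdot)\le1$. Each cube retained keeps its $\nu$-measure, so (3) applies to $f_z$. Its mean is $A(z)=\nu(z\text{ satisfies }T_B)$. Since $f_{\omega_B}(\omega)=0$ almost surely on $K$,
$$\sum_T\nu(T)P(K\wedge T_B)=\mathbb E[A(\omega_B)1_K]\le\mathbb E\,|f_{\omega_B}(\omega)-A(\omega_B)|\le\sqrt{13\xi}\le\frac4{m^2}.$$
□

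### Proof of Lemma 4.5

For a node $u$ at depth $|u|$ in the block, let $I_u$ indicate that all coins down to $u$ are 1. Put $W_u=(2/b)^{|u|}I_u$, so that $\mathbb EW_u=b^{-|u|}$. Let $g_{u,\alpha}$ be the average of $g_{x,\alpha}$ over exits below $u$, and put
$$G_{u,\alpha}=d_\alpha g_{u,\alpha},\qquad\gamma=4/b,\qquad\Lambda=\sum_\alpha p_\alpha G_{{\rm root},\alpha}.$$
The bound to be proved is $13\Lambda+24/k$.

On each path from the root, take the first node with $G_{u,\alpha}\ge\gamma$, or the exit if there is none. These nodes form a cut $U_\alpha$, so
$$\sum_\alpha p_\alpha\sum_{u\in U_\alpha}b^{-|u|}G_{u,\alpha}=\Lambda.\tag{4}$$

Define $Z_{x,\alpha}=g_{x,\alpha}$ at exits. Elsewhere define $Z_{u,\alpha}=\frac2b\sum_vY_vZ_{v,\alpha}$, summing over the children of $u$. Then $Z_{u,\alpha}$ is independent of $W_u$, and the left side of the lemma equals
$$\mathbb E\sum_\alpha\sum_{u\in U_\alpha}\omega_\alpha W_uZ_{u,\alpha}.\tag{5}$$

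**Below the cut.** Fix $\alpha$ and omit it from the notation. We claim that
$$\log\mathbb Ee^{\lambda Z_u}\le\lambda(1+\lambda)g_u\qquad(0\le\lambda\le1).$$
This holds at exits. For the inductive step, put $\lambda'=2\lambda/b$ and $\psi_v=\lambda'(1+\lambda')g_v\le2\lambda'$. Child $v$ contributes at most
$$\log\frac{1+e^{\psi_v}}2\le\frac{\psi_v}2+\frac{\psi_v^2}8\le\frac{\lambda'g_v}2(1+2\lambda').$$
The sum is $\lambda(1+4\lambda/b)g_u$, which proves the claim.

Next we show that for $u\in U_\alpha$,
$$\mathbb E(Z_u-3G_u)^+\le pG_u.\tag{6}$$
Write $d=2^r$. If $k-|u|\le r$, then $Z_u\le2^{k-|u|}g_u\le G_u$, and (6) is immediate.

Otherwise $G_u\ge\gamma$, and $d<m$, so $e^{-d}\le p$. Let $S$ be the sum of the independent variables $Z_v$ lying $r$ levels below $u$. Then $Z_u\le(2/b)^rS$ and $\mathbb Ee^S\le e^{2b^rg_u}$. Using $y^+\le e^y$,
$$\mathbb E(Z_u-3G_u)^+\le(2/b)^re^{-b^rg_u}.$$
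Here $(2/b)^r\le\gamma\le G_u$ and $b^rg_u=(b/2)^rG_u\ge2^r=d$. This proves (6).

By (4) and (6), the quantity (5) is at most $\Lambda+3M$, where
$$M=\mathbb E\sum_\alpha\sum_{u\in U_\alpha}\omega_\alpha W_uG_{u,\alpha}.$$

**Above the cut.** If $u$ has parent $y$, then $W_u\le2W_y/b$. For each non-exit $y$, put
$$R_y=\sum_\alpha\omega_\alpha\,\frac1b\sum_{u\in U_\alpha,\ u\text{ a child of }y}G_{u,\alpha}.$$
A nonzero coefficient of $\omega_\alpha$ here is at most $G_{y,\alpha}<\gamma$. Independence of the bits, and $e^z\le1+2z$ on $[0,1]$, give $\mathbb Ee^{R_y/\gamma}\le e^{2\mathbb ER_y/\gamma}$.

Since $P(I_y=1)\ge2^{-k}$, Jensen's inequality gives
$$\mathbb E[W_yR_y]=b^{-|y|}\,\mathbb E[R_y\mid I_y=1]\le b^{-|y|}(2\,\mathbb ER_y+\gamma k).$$
The terms of $M$ in which $u$ is not the root total at most $2\sum_y\mathbb E[W_yR_y]$. A root term equals $p_\alpha G_{{\rm root},\alpha}$. Using (4) and $\sum_yb^{-|y|}=k$, we obtain
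$$M\le4\Lambda+2\gamma k^2=4\Lambda+8/k.$$
So (5) is at most $13\Lambda+24/k$. □

## References

- Y. Alekseev *et al.* Sampling permutations with cell probes is hard. arXiv:2512.02724, 2025.
- C. Beck, R. Impagliazzo and S. Lovett. Large deviation bounds for decision trees and sampling lower bounds for AC0-circuits. *FOCS*, 2012.
- M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. *FOCS*, 1985.
- H. Bodlaender and T. Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM J. Comput.* 27, 1998.
- A. Darwiche. Recursive conditioning. *Artificial Intelligence* 126, 2001.
- M. Druzdzel. Some properties of joint probability distributions. *UAI*, 1994.
- P. Fearnhead and P. Clifford. On-line inference for hidden Markov models via particle filters. *J. Roy. Statist. Soc. B* 65, 2003.
- Y. Filmus, I. Leigh, A. Riazanov and D. Sokolov. Sampling and certifying symmetric functions. arXiv:2305.04363, 2023.
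- J. Kahn, M. Saks and C. Smyth. The dual BKR inequality and Rudich's conjecture. *Combin. Probab. Comput.* 20, 2011.
- D. Poole. Representing Bayesian networks within probabilistic Horn abduction. *UAI*, 1991. arXiv:1303.5738.
- D. Poole. Probabilistic Horn abduction and Bayesian networks. *Artificial Intelligence* 64, 1993a.
- D. Poole. Average-case analysis of a search algorithm for estimating prior and posterior probabilities in Bayesian networks with extreme probabilities. *IJCAI*, 1993b.
- J. Propp and D. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms* 9, 1996.
- D. Sleator and R. Tarjan. A data structure for dynamic trees. *J. Comput. System Sci.* 26, 1983.
- E. Viola. The complexity of distributions. *SIAM J. Comput.* 41, 2012.
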